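# A build-up algorithm of complexity exp(n^{1/3} polylog n) for molecular clusters with steep Lennard-Jones potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for minimizing the energy of $n$ identical atoms in $\mathbb R^3$ with the pair potential $z^{-2p}-2z^{-p}$. For every sufficiently large even $p$, it finds a configuration whose energy is within $\tau$ of the global minimum in time $\exp(n^{1/3}\log^{O(1)}(n/\tau))$. The atoms are not confined to a lattice and the potential is not truncated. For the usual exponent $p=6$ the same bound holds under a quantitative form of the crystallization conjecture, which remains open. Exhaustive search has $n$ in place of $n^{1/3}$, and a separator method has $n^{2/3}$. The gain comes from a regularity result: the defects of a global minimizer cannot be scattered through its interior, and a defect-free region of any size is determined by polylogarithmically many bits.

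**Key words.** global optimization, computational complexity, Lennard-Jones potential function, partial regularity.

## 1 Introduction

The molecular cluster problem is

$$f_n=\min\{f(X):X\subset\mathbb R^3,\ |X|=n\},\qquad f(X)=\sum_{\{x,y\}\subset X}h(|x-y|),\qquad h(z)=\frac1{z^{2p}}-\frac2{z^p}. \tag{1}$$

Here $p\ge6$ is a fixed even integer. A *$\tau$-solution* is a set of $n$ rational points with energy at most $f_n+\tau$. This error is absolute, while $|f_n|$ grows like $n$.

In practice (1) is attacked by combining random moves with local minimization (Liao [13], Wales and Doye [20]). Such methods find very good clusters, but have no useful bound on their running time. Rigorous methods [12, 15] reach only very small $n$. Vavasis [19] asked for the complexity of (1). Liao [13] ends by asking for its complexity when a solution with $n-1$ atoms is supplied. The NP-hardness results of Wille and Vennik [21] and Adib [1] take a list of permitted sites as input, so they do not apply to (1). The best upper bound we know from the literature follows from the a priori bounds on the diameter [13] and the minimal distance [22]: searching a fine grid takes time $\exp(O(n\log(n/\tau)))$.

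We give a much smaller upper bound for both problems. Call two sets *$d$-close on a ball* if every point of either set in that open ball is within $d$ of the other set. A *periodic set* is a finite union of translates of a three-dimensional lattice, and a *copy* is an isometric image. Given a periodic set $\Lambda$ and $x\in X$, let $m_{X,R}(x)$ be the least $d$ such that $X$ is $d$-close on $B(x,R)$ to a copy of $\Lambda$, capped at 1.

**Condition (C).** There is a periodic set $\Lambda$, with energy per atom $e$, such that for every $R$ there is $c>0$ with

$$f(X)\ge e|X|+c\sum_{x\in X}m_{X,R}(x)^2\qquad\text{for all finite }X.$$

**Theorem 1** *Let $p\ge6$ be even. Suppose that $p\ge p_0$, where $p_0$ is an absolute constant, or more generally that (C) holds. Then a deterministic algorithm computes a $\tau$-solution of (1), for all $n\ge2$ and $0<\tau\le1/2$, in*

$$\exp\big(Cn^{1/3}\log^C(n/\tau)\big)$$

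*bit operations, where $C$ depends only on $p$. With this many processors it runs in time polynomial in $n$ and $\log(1/\tau)$.*

For $p=6$, condition (C) is a quantitative form of the crystallization conjecture [4], and we do not prove it.

The algorithm builds the cluster from solutions of subproblems on boxes. Separators [14] and multipole expansions [9] alone give the exponent $2/3$, because a plane through the cluster passes about $n^{2/3}$ atoms. These atoms cannot simply be put on a lattice, since the surface strains the interior. We instead describe each defect-free region by a few numbers, in the spirit of the quasicontinuum method [17]. The difficulty is that (C) allows about $n^{2/3}$ defects, which could break the interior into many small regions. Our main task is to rule this out.

The argument follows the plan of partial regularity for harmonic maps [16]. The closest atomistic results we know concern the field around a given defect [5] and the removal of dipoles in planar lattice models [8].

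Section 2 presents a model algorithm and then the proposed one. Section 3 studies the global minimizers, proves Theorem 1 under (C), and verifies (C) for large $p$. Section 4 contains concluding remarks.

## 2 The model algorithm

Let $\lambda$ be the least power of two with $\lambda\ge\max\{\lambda_0,\log_2(n/\tau)\}$, where $\lambda_0$ is a large constant. Constants $c,C$, and those implicit in $\lesssim$, may depend on $p$ but not on $n$ or $\lambda$. We write $\tilde O(a)$ for a quantity at most $\lambda^Ca$, and $o(\cdot)$ refers to $\lambda\to\infty$. We write $h(x)=h(|x|)$ and $I(A,B)=\sum_{x\in A,y\in B}h(x-y)$, extended bilinearly to formal differences of sets. Put

$$\delta=2^{-10\lambda},\qquad \rho_0=\lambda^{196}.$$

Global minimizers exist by [13, Proposition 3.1], whose proof applies to every $p$. We also need two elementary facts (compare [22]).

**Proposition 2.1** *There is $\sigma=\sigma(p)>0$, tending to 1 as $p\to\infty$, such that any finite set in which each atom has negative interaction with the rest is $\sigma$-separated. A global minimizer is $\sigma$-separated, and any two of its atoms are joined by a chain of atoms with steps shorter than 2.*

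**Proof.** Let the least distance $d$ be attained at $x$. By packing, $\sum_{y\ne x}(d/|x-y|)^6\le C_0$ with $C_0$ absolute. Thus $0>d^{-2p}-2C_0d^{-p}$, and we take $\sigma=(2C_0)^{-1/p}$. In a minimizer every atom has negative interaction with the rest, since otherwise we could move it far away.

The Laplacian of $h$ is negative for $|x|\ge2$. If $X$ splits into parts $A,B$ at distance at least 2, then $y\mapsto I(A+y,B)$ has negative Laplacian at 0, so $X$ is not a minimizer. □

Let $Q_0=[0,2^j)^3$ with $4n\le2^j<8n$. Translate a minimizer $X$ into $Q_0$ so that no coordinate of an atom is within $1/(4n)$ of an integer. A *rounding* $\hat X$ of $X$ moves each atom by at most $2\delta$ to the grid $\delta\mathbb Z^3$. It is $\sigma/2$-separated, and $f(\hat X)\le f_n+Cn\delta$.

A *cube* is a dyadic subcube of $Q_0$ with side at least 1, and $3Q$ is its concentric triple. A *box* is a half-open axis-parallel box in $Q_0$ with integer corners. A *cut* of a box is its section by an integer plane perpendicular to a longest side, within the closed middle third of that side. The *moments* of a finite set $Y$ are the sums $\sum_{x\in Y}x^\alpha$ with $|\alpha|\le\lambda^2$.

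We assume that every cube $Q$ has a *dictionary* $\mathcal D(Q)$ of $\exp(\tilde O(1))$ sets of grid points in $Q$. It contains the empty set. If the side is at most $\rho_0$, it consists of all $\sigma/2$-separated sets of grid points in $Q$.

Fix $k\ge100$. A *signature* of a box $P$ is a family of at most $k$ disjoint cubes covering $P$, each labelled by a dictionary entry or by a vector of moments. A set $Y\subset P$ *has* this signature if, for each of its cubes $Q$, the set $Y\cap Q$ equals the part of the entry in $P$, or has the given moments, respectively. The moments of at most $n$ grid points take $\tilde O(1)$ bits, so only $\exp(\tilde O(k))$ signatures need be considered.

**Algorithm 1**

**Initialization.** For each unit box $P$, set $T(P)=\mathcal D(P)$.

**For each other box $P$, in order of increasing volume, do**

(1). For every cut of $P$ into $P_1,P_2$, form all unions $Y_1\cup Y_2$ with $Y_i\in T(P_i)$ and at most $n$ points.

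(2). For every signature that occurs, put into $T(P)$ one union of least energy having that signature.

**End.** Output an $n$-point member of $T(Q_0)$ with least energy.

The running time is $\exp(\tilde O(k))$. A *tree* is a family of cubes obtained from $Q_0$ by repeated subdivision into eight children. The algorithm does not need to know the tree in the next statement.

**Proposition 2.2** *Let $\hat X$ be a rounding of a minimizer, and let $\mathcal T$ be a tree with $\hat X\cap Q\in\mathcal D(Q)$ for every leaf $Q$. Suppose every non-unit box has a cut that meets the closure of $3Q$ for at most $k/100$ cubes $Q\in\mathcal T$. Then Algorithm 1 outputs a $\tau$-solution.*

**Proof.** Divide $Q_0$ recursively by these cuts, and let $P$ be one of the resulting boxes. Call $Q\in\mathcal T$ *inner* to $P$ if $3Q\cap Q_0\subset P$. Children of inner cubes are inner. Hence the maximal inner cubes, together with the non-inner leaves meeting $P$, form a disjoint cover of $P$.

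If a non-inner cube meets $P$, its triple meets a face of $P$ that lies in an earlier cut. There are at most $6k/100$ such cubes. Every member of the cover is such a cube, a child of one, or $Q_0$. So the cover has at most $k$ members.

Label its inner cubes by the moments of $\hat X\cap Q$ and the others by $\hat X\cap Q$. Say that $Y$ *matches* $P$ if it has this signature. Then $|Y|=|\hat X\cap P|$. A cube inner to one part of $P$ is inner to $P$, and moments are additive. Therefore $Y_1\cup Y_2$ matches $P$ whenever $Y_i$ matches $P_i$ for $i=1,2$.

Let $Q$ have center $z$, and let $x\in Q$ and $y\notin3Q$. Then $|x-z|\le|y-z|/\sqrt3$. By the Gegenbauer expansion, $h(x-y)$ differs by $O(e^{-c\lambda^2})$ from a polynomial in $x$ of degree at most $\lambda^2$. Thus a matching set $Y$ satisfies

$$|I(Y,Z)-I(\hat X\cap P,Z)|\lesssim n^2e^{-c\lambda^2}$$

for every $Z\subset Q_0\setminus P$ with at most $n$ points.

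Now use $f(Y_1\cup Y_2)=f(Y_1)+f(Y_2)+I(Y_1,Y_2)$. By induction, $T(P)$ contains a matching set whose energy exceeds $f(\hat X\cap P)$ by at most $Cn^2e^{-c\lambda^2}$ times the number of cuts made inside $P$. There are $O(n^3)$ cuts in all. □

Good cuts are found by averaging. Let $P$ have longest side $s$, and let $N_t$ count the cubes of $\mathcal T$ with side $t$ whose closed triples meet the closure of $P$. For $t>s$ we have $N_t\lesssim1$. For $t\le s$ we have $N_t\lesssim(s/t)^3$, and the average number of these triples met by a cut is

$$\lesssim N_t\,t/s\lesssim N_t^{2/3}. \tag{2}$$

Subdividing every nonempty cube of side greater than $\rho_0$ gives $N_t\le8n$. So $k=\tilde O(n^{2/3})$ suffices for every $p$, without (C). To do better we need large leaves.

### 2.1 The proposed algorithm

From now until Section 3.4 we assume (C). The points of $\Lambda$ are called *sites*, and $F(X)=f(X)-e|X|$.

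**Proposition 2.3** *Let $\Lambda$ be any periodic set, $R$ large enough and $d$ small enough. Let $g,g'$ be isometries such that $g^{-1}\Lambda$ and $g'^{-1}\Lambda$ are $d$-close on a ball $B$ of radius $R/10$. Then exactly one symmetry $\gamma$ of $\Lambda$ satisfies $|g-\gamma g'|\le Cd$ on $B$.*

**Proof.** Suppose that copies $g_j\Lambda\ne\Lambda$ agree with $\Lambda$ on balls of radius $j\to\infty$. By periodicity we may keep the centers and the points $g_j(0)$ bounded. Then $g_j$ maps four fixed affinely independent sites into a fixed finite set. A subsequence of $g_j$ is therefore constant, a contradiction.

So exact agreement on a large ball forces equality. By compactness, $g$ is near some $\gamma g'$ when $d$ is small. Comparing the two maps at four affinely independent points of $g^{-1}\Lambda$ gives the linear bound. Uniqueness holds because the symmetry group is discrete. □

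Fix such an $R\ge20$, large enough that every point of space is within $R/20$ of a site. Write $m=m_{X,R}$ and

$$\mu_X(B)=\sum_{x\in X\cap B}m(x)^2.$$

For a displacement $w:\Lambda\to\mathbb R^3$, put $\Lambda_w=\{\xi+w_\xi\}$ and

$$|\nabla w|(\xi)^2=\sum_{|\zeta-\xi|\le R/4}|w_\xi-w_\zeta|^2,\qquad (Lw)_\xi=\sum_{\zeta\ne\xi}\nabla^2h(\xi-\zeta)(w_\xi-w_\zeta).$$

The norm $\|\cdot\|$ is the $l_2$ norm. Joining sites by nearly straight paths gives the usual Poincaré and Sobolev inequalities for $\nabla$, as well as

$$\sum_{\xi,\zeta}(\ell+|\xi-\zeta|)^{-8}|w_\xi-w_\zeta|^2\lesssim\ell^{-3}\|\nabla w\|^2\qquad(\ell\ge1). \tag{3}$$

In particular $|\langle Lw,w'\rangle|\lesssim\|\nabla w\|\|\nabla w'\|$. For a symmetric matrix $H$ and a scalar function $\chi$ we will use the identity

$$\langle H\chi w,\chi w\rangle=\langle Hw,\chi^2w\rangle-\tfrac12\sum_{\xi,\zeta}(\chi_\xi-\chi_\zeta)^2\,w_\xi\cdot H_{\xi\zeta}w_\zeta. \tag{4}$$

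If $Y$ differs from $\Lambda$ in finitely many points, $F(Y)-F(\Lambda)$ is defined by cancelling common terms. Let $\theta>0$ be a small constant.

**Proposition 2.4** *For such $Y$ we have $F(Y)-F(\Lambda)\ge c\mu_Y(\mathbb R^3)$. Every site is in equilibrium. For finitely supported $w$ we have $\langle Lw,w\rangle\gtrsim\|\nabla w\|^2$, and if $|w|\le\theta$ then $F(\Lambda_w)-F(\Lambda)\lesssim\|\nabla w\|^2$.*

**Proof.** Repeat the modification periodically with a large period, and apply (C) to the part of the result in a large ball. Letting first the ball and then the period grow gives the first inequality.

Apply it to $\Lambda_{sw}$ with $s\to0$. The first variation vanishes. By Proposition 2.3, the second variation gives $\langle Lw,w\rangle\gtrsim\sum_\xi a_\xi^2$, where $a_\xi$ is the uniform distance on $B(\xi,R/2)$ from $w$ to the infinitesimal rigid motions.

Glue the nearest such motions by a partition of unity. We get a compactly supported vector field whose symmetric gradient, second derivatives and difference from $w$ are bounded by nearby values of $Ca_\xi$. Korn's inequality gives $\|\nabla w\|^2\lesssim\sum a_\xi^2$. The last assertion follows from Taylor's formula and (3). □

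We next show that a defect-free region has a short description. Recovering a solution from its local averages is an idea from [2, 3].

**Proposition 2.5** *There is a decoder, running in time polynomial in $n$ and $\lambda$, with the following property. Let $Q$ have side $t\ge\rho_0$ and center $z$. Suppose the minimizer $X$ agrees on $B(z,4t)$ with $\Lambda_u$, for some copy $\Lambda$ and some $|u|\le\theta$. Then on some string of $\tilde O(1)$ bits the decoder outputs a rounding of $X\cap Q$.*

**Proof.** Put $\ell=t/\lambda^2$. In the formula

$$|x|^{-q}=\Gamma(q/2)^{-1}\int_0^\infty s^{q/2-1}e^{-s|x|^2}ds,\qquad q=p,\,2p,$$

split the integral at $s=\ell^{-2}$. This gives $h=h_1+h_2$, where $h_2$ comes from the small $s$. We have $|\nabla^2h_2(x)|\lesssim(\ell+|x|)^{-8}$, and $|\nabla^jh_1(x)|\lesssim|x|^{-6-j}e^{-|x|^2/2\ell^2}$ for $|x|\gtrsim1$ and $j\le3$. The field $G(y)=\sum_{x\in X}h_2(y-x)$ is entire. It is $O(n)$ when $|\operatorname{Im}y|\lesssim\ell$, and $|\nabla^2G|\lesssim\ell^{-5}$ on $\mathbb R^3$.

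Divide $\Lambda$ into blocks of $\ell\times\ell\times\ell$ period cells, and let $\Pi$ average over blocks. Let $\Omega$ be the union of the $O(\lambda^6)$ blocks meeting $B(z,2t)$, and set $u=0$ outside $\Omega$. For $w$ supported in $\Omega$ with $|w|\le\theta$, define

$$J(w)=\sum_{\{\xi,\zeta\}\cap\Omega\ne\emptyset}h_1(\xi+w_\xi-\zeta-w_\zeta)+\sum_{\xi\in\Omega}G(\xi+w_\xi)+\ell^{-2}\|\Pi(w-u)\|^2.$$

By Proposition 2.4, (3) and Poincaré's inequality, every Hessian $H$ of $J$ is bounded by a constant and satisfies

$$\langle Hy,y\rangle\ge(c-C\theta-C\ell^{-3})\|\nabla y\|^2-C\ell^{-5}\|y\|^2+2\ell^{-2}\|\Pi y\|^2\gtrsim\ell^{-2}\|y\|^2. \tag{5}$$

The vector $\nabla J(u)_\xi$ differs from the gradient of $f$ at the atom $\xi+u_\xi$, which is zero, only by $h_1$-terms from sites and atoms not indexed by $\Omega$. So it is $O(1)$ everywhere and $O(e^{-c\lambda^4})$ on $B(z,3t/2)$.

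Let $\hat w$ minimize $J$, let $y=\hat w-u$, and let $H$ be the average Hessian on the segment $[u,\hat w]$. The constraints act separately on each site, so $\nabla J(\hat w)_\xi\cdot y_\xi\le0$ for every $\xi$. With $\chi_\xi=\exp(-\kappa\operatorname{dist}(\xi,B(z,t))/\ell)$, this gives

$$\langle Hy,\chi^2y\rangle\le\|\chi\nabla J(u)\|\,\|\chi y\|.$$

We have $(\chi_\xi-\chi_\zeta)^2\le\chi_\xi\chi_\zeta\,a^2e^a$ with $a=\kappa|\xi-\zeta|/\ell$. So the last term of (4) is $O(\kappa^2\ell^{-2}\|\chi y\|^2)$. For a small constant $\kappa$, (5) yields

$$\|\chi y\|\lesssim\ell^2\|\chi\nabla J(u)\|\lesssim e^{-c\lambda^2}.$$

The string lists the blocks, a basis and coset representatives of $\Lambda$, the averages $\Pi u$, and the Taylor polynomial of $G$ of degree $\lambda^2$ on each block. All numbers are given to $\tilde O(1)$ bits. From these data $\nabla J$ can be evaluated with error $e^{-c\lambda^2}$.

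By (5), $O(\ell^2\lambda^2)$ projected gradient steps find $\hat w$ within $\delta/2$. The decoder rounds the points $\xi+\hat w_\xi$ to the grid and keeps those in $Q$. It keeps the right ones, because no atom is within $1/(4n)$ of $\partial Q$. □

**Algorithm 2**

**Initialization.** Set $k=\lceil\lambda^Cn^{1/3}\rceil$ for a large constant $C$.

**For each cube $Q$ of side greater than $\rho_0$, do**

(1). Run the decoder, with its time limit, on every string of the length given by Proposition 2.5.

(2). Let $\mathcal D(Q)$ consist of the empty set and all outputs that are sets of at most $n$ grid points in $Q$.

**End.** Run Algorithm 1 with these dictionaries.

The total work is $\exp(\tilde O(n^{1/3}))$. Each cut reduces volume by a factor of at least $3/2$, so the boxes can be treated in $O(\log n)$ rounds. Give each string, and each pair of a union and a signature, its own processor, and take minima by tournaments. The parallel time is then polynomial in $n$ and $\lambda$.

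## 3 Analysis of the molecular cluster problem

It remains to show that this $k$ suffices. Let $X$ be a global minimizer, $\mu=\mu_X$, and $S_j=f_j-ej$.

**Proposition 3.1** *For $s\ge1$ we have $\mu(B(z,s))\lesssim\min\{s^2,n^{2/3}\}$. For $j\ge-n$ we have $S_n\le S_{n+j}+C|j|^{2/3}$.*

**Proof.** The sequence $S_j$ is subadditive, and nonnegative by (C). Taking the $j$ sites nearest the origin gives $S_j\lesssim j^{2/3}$. Hence $\mu(\mathbb R^3)\lesssim n^{2/3}$.

Let $A=X\cap B(z,s+R+1)$. By separation $|I(A,X\setminus A)|\lesssim s^2$, and by minimality $f(X)\le f_{|A|}+f(X\setminus A)$. So $F(A)\lesssim s^2$, and (C) applied to $A$ gives the first assertion.

The second is immediate for $j\le0$ and for $j\ge n$. Otherwise let $Z$ be a minimizer with $n+j$ atoms, and tile space by randomly shifted cells of side $j^{1/3}$. For some shift, the sum of $|h|$ over pairs in different cells is $O(|Z|j^{-1/3})$. So at least half the atoms lie in cells whose share of this sum is $O(j^{-1/3})$ per atom. Collect such cells until they contain a set $A$ with $j\le|A|\lesssim j$. Then

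$$S_{n+j}\ge F(Z\setminus A)+F(A)-Cj^{2/3}\ge S_{n+j-|A|}-Cj^{2/3}\ge S_n-C'j^{2/3}.\qquad□$$

### 3.1 A reference lattice

Put

$$\varepsilon=\lambda^{-200},\qquad K=\lambda^{12},\qquad N=\lambda^{13},$$

so that $\varepsilon\rho_0=\lambda^{-4}$. A ball $B(z,t)$, where $t\ge\rho_0$ is a power of two, is *heavy* if $\mu(B(z,t))>\varepsilon t$ and *light* otherwise. These words are used only for such radii.

We use the rigidity theorem of [7]: for an $H^1$ map $\Phi$ from a ball of $\mathbb R^3$ to $\mathbb R^3$, some rotation $A$ satisfies $\int|\nabla\Phi-A|^2\le C\int\operatorname{dist}^2(\nabla\Phi,SO(3))$, with $C$ absolute.

**Proposition 3.2** *Let $\rho\ge\rho_0$ be a power of two, $r=K\rho$ and $W=\lambda^3\varepsilon r$. Suppose $B(z,t)$ is light for $2\rho\le t\le N\rho$, and $X$ has an atom in $B(z,\rho)$ and an atom outside $B(z,N\rho)$. Then there are a copy $\Lambda$, a finitely supported displacement $v$ with $|v|\lesssim\lambda^{-1/2}$, and balls $b_j$ ("holes") of radii $\rho_j\ge1$ for $j\ge1$, such that:*

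*(a) $X$ and $\Lambda_v$ agree on $B(z,2r)\setminus\bigcup b_j$;*

*(b) $\sum_{j\ge1}\rho_j+\|\nabla v\|^2\lesssim W$, and $\sum_{B(z,4\rho)}|\nabla v|^2\lesssim\lambda^3\varepsilon\rho$;*

*(c) there are no holes if all balls $B(y,t)$ with $|y-z|\le N\rho$ and $t\le N\rho$ are light.*

**Proof.** *Step 1: a map to the reference lattice.* Call an atom of $B(z,\lambda r)$ a *core* if $m(x)$ exceeds a suitable small constant. Put a closed ball of radius $2R$ around each core. Replace two intersecting balls by one that contains both and whose radius is at most the sum of theirs, and repeat until the balls are disjoint. Each resulting *core ball* $b$ has radius $\lesssim\mu(b)$, and their total radius is $\lesssim\varepsilon\lambda r$.

Choose a ball $B$ about $z$, with radius between $\lambda r/4$ and $\lambda r/2$, whose boundary misses the core balls. Let $D$ be $B$ with the core balls removed. It is connected and simply connected.

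The core balls are too small to cover the chain of atoms that leads from $B(z,\rho)$ out of $B$. So $D$ contains an atom. If $y\in D$ is within $R/10$ of an atom, then so is every point near $y$, because that atom is not a core. By connectedness, all of $D$ is within $R/10$ of $X$.

Let $\tilde m(y)$ be the maximum of $m$ over atoms within $2R$ of $y$, or 0 if there are none. For each atom $x$ near $D$ choose an isometry $g_x$ such that $X$ is $m(x)$-close to $g_x^{-1}\Lambda$ on $B(x,R)$. The sets $D\cap B(x,R/5)$ cover $D$.

On their overlaps Proposition 2.3 gives transition symmetries, which satisfy the cocycle condition by uniqueness. They define a covering space of $D$, which is trivial. Hence there are locally constant symmetries $\gamma_x$ on these sets such that the maps $\gamma_xg_x$ defined at a point $y$ differ by $O(\tilde m(y))$ on $B(y,R)$.

Let $g^y$ be one of these maps. Glue all of them by a partition of unity with bounded gradient to get $\Phi:D\to\mathbb R^3$. Then

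$$|\Phi(y)-g^y(y)|+|\nabla\Phi(y)-\nabla g^y|\lesssim\tilde m(y),$$

and $|\Phi-g^y|\lesssim\tilde m(y)$ on $B(y,1)$ if that ball lies in $D$. After a reflection we may assume $\det\nabla\Phi>0$. Diverting a segment around the core balls at most doubles its length. So $\Phi$ is $C$-Lipschitz, and we extend it to a $C$-Lipschitz map on $B$.

*Step 2: comparison with isometries.* Call $y\in B(z,4r)$ *good* if $\mu(B(y,t))\le\lambda^{-3}t$ for all real $t\in[1,\lambda r/2]$. For $t\ge\rho$ this inequality is automatic. Put

$$d_t(y)=\big(\mu(B(y,3Rt))/t\big)^{1/2}.$$

Suppose that $y$ is good and $1\le t\le8r$, or that $y=z$ and $t=8r$. We claim that some isometry $g_{y,t}$ satisfies $|\Phi-g_{y,t}|\lesssim d_t(y)$ on 99% of $B(y,t)$. The proof compares lengths of segments, in the manner of John [11].

A core ball of radius $s>t$ meeting $B(y,4t)$ would lie in $B(y,6s)$. This would give $s\lesssim\lambda^{-3}s$, which is impossible. So the core balls meeting $B(y,4t)$ lie in $B(y,6t)$ and have total radius $O(\lambda^{-3}t)$.

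The rigidity theorem, Poincaré's inequality and the Lipschitz bound show that $\Phi$ is uniformly within $o(t)$ of a rigid motion on $B(y,4t)$. For the proof of the claim we may take this motion to be the identity. Then $\Phi$ has degree one over $B(y,3t)$.

Let $E$ be the image of those core balls. It is covered by balls of total radius $o(t)$. The Jacobian is positive on $D$, so each point of $B(y,3t)\setminus E$ has exactly one preimage in $B(y,4t)$. This defines a $C^1$ inverse $\Psi$, whose derivative has operator norm at most $1+C\tilde m\circ\Psi$. Let $U$ be the part of $B(y,t)$ in the range of $\Psi$. Since $\Phi(U)\supset B(y,t-o(t))\setminus E$ and $\det\nabla\Phi=1+O(\tilde m)$, the set $U$ fills a fraction $1-o(1)$ of $B(y,t)$.

Choose $w,w'$ independently and uniformly in $U$. With probability $1-o(1)$, the segment $[w,w']$ misses the core balls and $[\Phi w,\Phi w']$ misses $E$. The point dividing either segment in a fixed ratio has density $O(t^{-3})$. By Cauchy–Schwarz, the expected integrals of $\tilde m$ along the first segment, and of $\tilde m\circ\Psi$ along the part of the second outside $E$, are $O(d_t(y))$. Integrating $\nabla\Phi$ and $\nabla\Psi$ along the segments gives

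$$\big|\,|\Phi w-\Phi w'|-|w-w'|\,\big|\le Cd_t(y), \tag{6}$$

except with a probability that is as small as we wish when $C$ and $\lambda_0$ are large.

By Fubini's theorem there are four points spanning a tetrahedron of volume $\gtrsim t^3$ such that (6) holds for each pair of them, and for all four of them with 99% of the points $w\in B(y,t)$. By polarization, the corresponding inner products change by $O(td_t(y))$ under $\Phi$. So one isometry matches the four points, and then all these $w$, with error $O(d_t(y))$. This proves the claim.

*Step 3: the displacement.* Replacing $\Lambda$ by a copy, assume $g_{z,8r}$ is the identity. For good $y$ consider the sequence

$$g^y,\ g_{y,1},\ g_{y,2},\ g_{y,4},\ \dots,\ g_{y,4r},\ \mathrm{id}.$$

Consecutive members are affine maps that are close on more than half of the smaller ball, hence on all of it. Sum their differences, and let $\xi+u_\xi$ be the atom nearest to $\xi$. We find that atoms and sites correspond one to one near a good point. At a good site,

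$$|u_\xi|\lesssim\sum_td_t(\xi)\lesssim\lambda^{-1/2},\qquad|\nabla u|(\xi)\lesssim\sum_td_t(\xi)/t.$$

Here $t$ runs over the powers of two up to $16r$. There are $O(\lambda)$ of them, since $r\le\operatorname{diam}X\le2n$.

For $\rho\le s\le4r$, lightness gives $\sum_{\xi\in B(z,s)}d_t(\xi)^2\lesssim t^2\varepsilon s$. (For $t\le s$ interchange the sums. For $t>s$ use $d_t^2\lesssim\varepsilon$.) So the good sites of $B(z,s)$ satisfy

$$\sum|\nabla u|^2\lesssim\lambda^2\varepsilon s,\qquad\sum|u|^2\lesssim r^2\varepsilon s. \tag{7}$$

Each point of $B(z,4r)$ that is not good is the center of a ball of radius $t\in[1,\rho)$ with $\mu>\lambda^{-3}t$. By Vitali's lemma, choose disjoint balls of this kind whose 5-fold dilates cover all such points. Let the holes be their 20-fold dilates. Their total radius is $O(W)$, and those meeting $B(z,5\rho)$ have total radius $O(\lambda^3\varepsilon\rho)$.

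Take cutoffs $\eta_j$ equal to 1 on the 5-fold dilates and to 0 outside the 10-fold dilates, with $\|\nabla\eta_j\|^2\lesssim\rho_j$. Take $\chi$ equal to 1 on $B(z,2r+1)$ and to 0 outside $B(z,3r)$, with gradient $O(1/r)$. Then $v=\chi(1-\max_j\eta_j)u$ satisfies (a), and (b) follows from (7). Under the assumption of (c) every point is good, because $\varepsilon\rho_0=\lambda^{-4}$. □

### 3.2 Removal of isolated defects

Call $B(z,\rho)$ *isolated* if it is heavy and $B(z,t)$ is light for $2\rho\le t\le N\rho$.

**Proposition 3.3** *Let $B(z,\rho)$ be isolated, and let $X$ have an atom outside $B(z,N\rho)$. Then there is a set $X'$, equal to $X$ outside $B(z,3\rho)$ and with $O(\rho^3)$ points inside, such that $F(X')\le F(X)-c\varepsilon\rho$.*

**Proof.** Take $\Lambda$, $v$ and the holes from Proposition 3.2. Note that $W\ge1$, and that there are $O(W)$ holes.

*Step 1: $v$ nearly solves the linear equation.* For a site $\xi\in B(z,r)\setminus\bigcup2b_j$, the point $\xi+v_\xi$ is an atom in equilibrium. Subtract the equilibrium equation of $\Lambda$ and expand. This gives

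$$|(Lv)_\xi|\lesssim\sum_{\zeta\ne\xi}\frac{|v_\xi-v_\zeta|^2}{|\xi-\zeta|^9}+\sum_j\frac{\rho_j^3}{\operatorname{dist}(\xi,b_j)^7}+r^{-4}.$$

By (3), the sum of the right side over these sites is $O(W)$.

Let $\eta$ be the maximum of cutoffs equal to 1 on $2b_j$ and to 0 outside $3b_j$. If $\varphi$ is supported in $B(z,r)$, then $\|\varphi\|_\infty\lesssim r\|\nabla\varphi\|_\infty$ and $\|\nabla(\eta\varphi)\|\lesssim W^{1/2}r\|\nabla\varphi\|_\infty$. Splitting $\varphi=(1-\eta)\varphi+\eta\varphi$, we obtain

$$|\langle Lv,\varphi\rangle|\lesssim Wr\|\nabla\varphi\|_\infty. \tag{8}$$

*Step 2: $v$ is nearly constant on $B(z,4\rho)$.* Put $\ell=\rho/K$. Let $M$ be the square of the operator that averages over an $\ell\times\ell\times\ell$ array of period translations. Let $\partial$ be the difference operator along one of the three basic periods. Both commute with $L$. The kernel of $\partial M$ has $l_1$ norm $O(\ell^{-1})$ and $l_2$ norm $O(\ell^{-5/2})$. So $w=\partial Mv$ satisfies $\|w\|^2\lesssim W$ and $\|\nabla w\|^2\lesssim W/\ell^2$.

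Let $\chi$ equal 1 on $B(z,r/4)$ and 0 outside $B(z,r/2)$, with gradient $O(1/r)$. The function $\varphi=(\partial M)^*(\chi^2w)$ satisfies $\|\nabla\varphi\|_\infty\lesssim\ell^{-7/2}W^{1/2}$. By (8),

$$|\langle Lw,\chi^2w\rangle|\lesssim W^{3/2}r\ell^{-7/2}=\frac W{r^2}(\lambda^3\varepsilon)^{1/2}K^7\le\frac W{r^2}.$$

Identity (4) and Proposition 2.4 now give $\|\nabla(\chi w)\|^2\lesssim W/r^2$. By the inequalities of Sobolev and Hölder,

$$\sum_{B(z,C\rho)}|w|^2\lesssim\rho^2W/r^2=W/K^2.$$

Apply Poincaré's inequality to $Mv$ on one coset of the period lattice. We also have $\|v-Mv\|^2\lesssim\ell^2W$, and passing to the other cosets costs $O(W)$. Thus the mean $a$ of $v$ on $B(z,4\rho)$ satisfies

$$\sum_{B(z,4\rho)}|v-a|^2\lesssim\ell^2W=\lambda^{-9}\varepsilon\rho^3. \tag{9}$$

*Step 3: an exchange.* Divide the region $2\rho\le|y-z|\le3\rho$ into $\lambda^4$ shells of width $s=\rho/\lambda^4$. By Proposition 3.2(b), one of them has $\sum|\nabla v|^2\lesssim\varepsilon\rho/\lambda$. Let $\psi$ be a cutoff supported in this shell, equal to 1 on its middle half, with gradient $O(1/s)$. Put $Y=\Lambda_{a+\psi(v-a)}$. By (9) and Proposition 2.4,

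$$F(Y)-F(\Lambda+a)\lesssim\|\nabla(\psi(v-a))\|^2\lesssim\varepsilon\rho/\lambda. \tag{10}$$

Choose a sphere about $z$ in the middle quarter of the shell, avoiding $X$ and $Y$, whose distance from each hole $b_j$ is at least $\lambda^6\rho_j$. This is possible because the excluded radii have measure $O(\lambda^6W)=o(s)$. Use subscripts $i$ and $o$ for the parts inside and outside the sphere. Put $X'=Y_i\cup X_o$ and $Y'=X_i\cup Y_o$. Then

$$F(X)-F(X')=F(Y')-F(Y)+I(X_i-Y_i,\,X_o-Y_o). \tag{11}$$

The set $Y'$ differs from $\Lambda+a$ in finitely many points and agrees with $X$ on $B(z,2\rho)$. Since $B(z,\rho)$ is heavy, Proposition 2.4 and (10) give $F(Y')-F(Y)\gtrsim\varepsilon\rho$.

It remains to bound the last term of (11). The $O(\rho_j^3)$ points in a hole interact with a separated set on the other side of the sphere by $O(\rho_j^3(\lambda^6\rho_j)^{-3})$. Summed over the holes this is $O(\lambda^{-18}W)=O(\lambda^{-3}\varepsilon\rho)$.

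At this cost we may replace $X_i$ by $(\Lambda_v)_i$, and then discard the part of $X_o-Y_o$ that lies in holes. What remains of $X_o-Y_o$ is at distance $\gtrsim s$ from the sphere. The sets $(\Lambda_v)_i$ and $Y_i$ differ by bounded displacements of $O(\rho^3)$ points. So the remaining interaction is

$$O(\rho^3s^{-4})=O(\lambda^{16}/\rho)=o(\varepsilon\rho).\qquad□$$

The exchange may change the number of atoms, so one isolated ball does not contradict minimality. Many of them do.

**Proposition 3.4** *A family of isolated balls of radius $\rho$, with centers at least $4N\rho$ apart, has $\tilde O(\sqrt n)$ members.*

**Proof.** Suppose there are $\nu\ge2$ members. Each contains an atom, so Proposition 3.3 applies to all of them. Make all the exchanges. Their mutual interaction is $O(\rho^6(N\rho)^{-6})=o(\varepsilon\rho)$ per ball. Thus $F$ decreases by at least $c\nu\varepsilon\rho$, while the number of atoms changes by $O(\nu\rho^3)$.

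Proposition 3.1 gives $\nu\varepsilon\rho\lesssim(\nu\rho^3)^{2/3}$, that is, $\nu\lesssim\rho^3/\varepsilon^3$. The balls are disjoint and heavy, so it also gives $\nu\lesssim n^{2/3}/(\varepsilon\rho)$. Multiplying the first bound by the cube of the second yields $\nu^4\lesssim n^2/\varepsilon^6$. □

### 3.3 Proof of Theorem 1 under condition (C)

Call a cube with side $t\ge\rho_0$ and center $z$ *regular* if all balls $B(y,\rho)$ with $|y-z|\le Nt$ and $\rho\le Nt$ are light. Form $\mathcal T$ by subdividing the irregular cubes of side greater than $\rho_0$.

Suppose a regular cube contains an atom. A vertex $x$ of the convex hull of $X$ has $m(x)\gtrsim1$, so $B(x,\rho_0)$ is heavy and $x\notin B(z,Nt)$. Hence Proposition 3.2 applies with $\rho=t$ and gives no holes. Proposition 2.5 then applies as well. So some rounding $\hat X$ satisfies $\hat X\cap Q\in\mathcal D(Q)$ for every leaf $Q$.

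Let $P$ be a box with longest side $s$. We count the irregular cubes of side $t\le2s$ within distance $O(s)$ of $P$. Each has a heavy ball $B(y,\rho)$ as in the definition. For that $y$, take the largest such $\rho\le Nt$.

If $\rho\ge t$, then $\mu(B(z,2Nt))>\varepsilon t$. These balls overlap $O(N^3)$ times. By Proposition 3.1, there are $\tilde O(\min\{s^2,n^{2/3}\}/t)$ such cubes.

If $\rho<t$, then $B(y,\rho)$ is isolated. For each of the $O(\lambda)$ values of $\rho$ choose a maximal family as in Proposition 3.4. The center of our cube is then within $5Nt$ of one of $\tilde O(\sqrt n)$ points. So there are $\tilde O(\sqrt n)$ such cubes.

Every member of $\mathcal T$ except $Q_0$ is a child of an irregular cube. For $t\le s$ we therefore have

$$N_t=\tilde O\big(\min\{s^2,n^{2/3}\}/t+\sqrt n\big).$$

If the first term is the larger, then $N_tt/s=\tilde O(n^{1/3})$. Otherwise $N_t^{2/3}=\tilde O(n^{1/3})$. Sum (2) over the $O(\lambda)$ scales. Some cut of $P$ meets only $\tilde O(n^{1/3})$ triples, and Proposition 2.2 shows that Algorithm 2 outputs a $\tau$-solution. □

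### 3.4 Large exponents

Finally we verify (C) for large $p$. We follow the strategy of Theil [18] and of Flatley and Theil [6], who treat three dimensions with an added three-body term: defects are paid for by missing bonds, and long distances are expressed through bond lengths. In this subsection constants are independent of $p$, and $o(\cdot)$ refers to $p\to\infty$.

A *Barlow packing* is a close-packed stack of triangular layers with unit spacing. We use the computer-assisted theorem of Hales [10]: a nonempty 1-separated subset of $\mathbb R^3$, in which every point has twelve others at distance 1, is a Barlow packing.

Each point of a Barlow packing has twelve others at distance 1, six at distance $\sqrt2$, and at most two at distance $\sqrt{8/3}$. All others are at distance at least $\sqrt3$. The third number is always two precisely in the hexagonal close packing (hcp). The unit segments are the edges of a face-to-face tiling by regular tetrahedra and octahedra, and these cells are infinitesimally rigid.

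**Proposition 3.5** *Condition (C) holds for all sufficiently large $p$, with $\Lambda$ a slightly stretched hcp.*

**Proof.** Put $\Delta=(8/3)^{-p/2}$ and $\Theta=3^{-p/2}$, so that $2^{-p}\le\Theta=o(\Delta/p)$.

*Step 1: the reference set.* Stretch hcp along and across its layers. Its nearest-neighbor bonds then have length $z_1$ within layers and $z_2$ between layers. On the square $|z_i-1|\le1/p$, the energy per atom is $3h(z_1)+3h(z_2)$ plus a term of size $O(2^{-p/2})$ with gradient $O(p2^{-p/2})$.

Since $h(z)+1=(z^{-p}-1)^2$, the minimum on this square is interior. Let $\Lambda$ attain it. Stationarity gives

$$|h'(z_i)|\lesssim p2^{-p/2},\qquad|z_i-1|\lesssim2^{-p/2}/p,\qquad e=-6+3h(\sqrt2)+h(\sqrt{8/3})+O(\Theta).$$

The stretch preserves the symmetries of hcp. They act transitively on the sites and on each of the two classes of bonds. The compactness proof of Proposition 2.3 therefore gives $R\ge20$ and constants that are independent of $p$.

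*Step 2: classification of atoms.* Deleting an atom whose interaction with the rest is nonnegative lowers $F$ by at least $|e|$. Repeating this leaves a $\sigma$-separated set, possibly empty. For any fixed radius in (C), each deleted atom affects $m$ at only boundedly many atoms of that set. So we may assume that $X$ is $\sigma$-separated.

The kissing number is twelve. So there is a fixed $\alpha_0>0$ such that, for large $p$, no atom has thirteen others within $1+\alpha_0$. Call pairs within this distance *bonds*, and put

$$\beta_x=12+\sum_{\text{bonds }xy}h(x-y)\ge0.$$

Call $x$ *broken* if $\beta_x\ge1/10$. An unbroken atom has twelve bonds, of lengths $1+O(\sqrt{\beta_x}/p)$.

Call $x$ *packed* if there is no broken atom within a large constant distance $R_1$. By compactness and Hales's theorem, $X$ is then as close as we wish to a Barlow packing on $B(x,3R+5)$, provided $R_1$ and $p$ are large. Rigidity of the cells improves the error on $B(x,3R)$ to $O(s_x/p)$, where $s_x^2=\max_{|y-x|\le R_1}\beta_y$.

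Call $x$ *faulty* if it is packed and has fewer than two atoms at distances in $[1.6,1.7]$. Call $x$ *hexagonal* if all atoms within $2R$ of it are packed and not faulty. In that case the packing is hcp on $B(x,R+5)$. So each bond $b$ at $x$ has a class $i$, and we let $t_b$ be its length minus $z_i$. Define

$$q_x=\begin{cases}p^2\sum_{b\ni x}t_b^2&\text{if }x\text{ is hexagonal,}\\ \beta_x+\Delta&\text{otherwise,}\end{cases}\qquad V_x=\sum_y\frac{q_y}{(1+|x-y|)^4},\qquad r_x=\Big(\frac{\Delta}{pV_x}\Big)^{1/20}.$$

A finite nonempty set has a non-hexagonal atom, so $V_x>0$. We have $\sum V_x\lesssim\sum q_x$ and $\Theta r_x^{-20}=o(V_x)$. For hexagonal $x$, the quantities $q_x+\Theta$ and $\beta_x+\Theta$ are comparable.

Call $x$ *deep* if $r_x$ exceeds a large constant, and *shallow* otherwise. Let $e_x=\frac12I(\{x\},X\setminus\{x\})$, so that $F(X)=\sum_x(e_x-e)$.

*Step 3: shallow atoms.* Here $\Theta=o(V_x)$. We claim that

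$$e_x-e\ge\tfrac12\beta_x+\tfrac12\Delta\,\mathbf 1_{x\text{ faulty}}-o(V_x). \tag{12}$$

If $x$ is not packed, then $V_x\gtrsim1$, the pairs that are not bonds contribute $o(1)$, and $e=-6+o(1)$. If $x$ is packed, compare with its Barlow packing. Since $s_x^2\lesssim V_x$, the error is $O(s_x2^{-p/2}+\Theta)=o(V_x)$. A missing atom at distance $\sqrt{8/3}$ raises $e_x$ by at least $\Delta/2$. This proves (12).

*Step 4: deep atoms.* Every atom $y\in B(x,4r_x)$ has $q_y\lesssim r_x^4V_x=o(\Delta)$, so it is hexagonal. Its bonds satisfy $|t_b|\le(1+|x-y|)^2\sqrt{V_x}/p$.

By rigidity of the cells, near each atom of $B(x,3r_x)$ the set $X$ is close to a copy of $\Lambda$, with error bounded by nearby values of $C|t_b|$. Compare these copies along segments from $x$, using Proposition 2.3. After an isometry that takes $x$ to the site 0, the atoms within $2r_x$ of $x$ are the points $\xi+u_\xi$, where

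$$u_0=0,\qquad|u_\xi|\lesssim|\xi|^4\sqrt{V_x}/p=o(1/p). \tag{13}$$

The functional $u\mapsto\xi\cdot(u_\xi-u_0)/|\xi|$ vanishes on infinitesimal rigid motions. Follow a chain of $O(|\xi|)$ cells from 0 to $\xi$. This expresses the functional as a combination of linearized elongations of bonds within distance $|\xi|+C$ of 0, with coefficients of total size $O(|\xi|^2)$. For a nearest neighbor $\xi$ we use that bond itself.

Multiply by $\frac12h'(|\xi|)$, sum over $\xi$, and average over the symmetries fixing 0. Let $\alpha(0,b)$ be the resulting coefficient of the bond $b$, and define $\alpha(\xi,b)$ by symmetry. Then

$$|\alpha(\xi,b)|\lesssim p\sqrt\Theta\,(1+\operatorname{dist}(\xi,b))^{-24},\qquad\sum_\xi\alpha(\xi,b)=0. \tag{14}$$

To see the second statement, take for $u$ the uniform stretch that changes only $z_i$. Stationarity shows that $\alpha(0,b)$ sums to zero over the bonds of class $i$. Transitivity and double counting over a period then give the sum over $\xi$.

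Now expand $e_x$ using (13). The bonds at $x$ contribute their linear terms in $t_b$ and at least $cq_x$, because $h''\gtrsim p^2$ there. For the other sites with $|\xi|\le r_x/2$, the Taylor remainders and the replacement of linearized elongations by $t_b$ cost $O(V_x\sum|\xi|^{10-p})=o(V_x)$. The terms with $|\xi|>r_x/2$ cost $O(\Theta r_x^{-20})=o(V_x)$. Hence

$$e_x-e\ge cq_x+\sum_{\operatorname{dist}(x,b)\le r_x}\alpha(x,b)\,t_b-o(V_x). \tag{15}$$

By Proposition 2.3, overlapping labellings of atoms by sites differ by a symmetry. So $\alpha(x,b)$ does not depend on the labelling used.

*Step 5: summation.* Let $b$ be a bond that occurs in (15), and let $y$ be an endpoint. For every atom $x$ we have $V_x\le(1+|x-y|)^4V_y$, and so $r_x\ge r_y(1+|x-y|)^{-1/5}$. If $r_y$ exceeds a suitable constant, every atom within $\sqrt{r_y}$ of $b$ is therefore deep and has $b$ in its sum.

By (14), the total coefficient of $t_b$ is then $O(p\sqrt\Theta\,r_y^{-10})$. The same bound is immediate when $r_y$ is bounded. Since $|t_b|\le\sqrt{V_y}/p$, the bond contributes

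$$O\big((V_y\Theta r_y^{-20})^{1/2}\big)=o(V_y).$$

Every non-hexagonal atom is within bounded distance of a broken or faulty atom. That atom is shallow, and the main terms of (12) at it are $\gtrsim\Delta$. Adding (12) and (15) therefore gives

$$F(X)\ge c\sum_xq_x-o\Big(\sum_xV_x\Big)\gtrsim\sum_xV_x.$$

Finally fix $p$ and any radius $R'$. If $V_x$ is small enough in terms of $p$ and $R'$, then (13) gives $m_{X,R'}(x)^2\le C(p,R')V_x$. Otherwise this inequality follows from $m\le1$. This proves (C), and completes the proof of Theorem 1. □

## 4 Concluding remarks

For all sufficiently large even $p$, the cluster problem can be solved to accuracy $\tau$ in time $\exp(n^{1/3}\log^{O(1)}(n/\tau))$. The algorithm does not use a solution with $n-1$ atoms, so for these potentials it bounds the complexity in both Liao's and Vavasis's questions.

The result is asymptotic. The powers of the logarithm are large, and $p_0$ comes from a compactness argument and has not been computed. For $p=6$ our unconditional bound is the exponent $2/3$ of the model algorithm, and the exponent $1/3$ depends on (C).

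We prove no lower bound. The quantity $n^{1/3}$ is the length of the curve in which a plane meets the surface of a compact cluster, and our algorithm lists the atoms near that curve one by one. A smaller exponent would seem to need a regularity theory for the surface itself. Whether (1) can be solved in polynomial time for some $p$ remains open.
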